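# On the Cost of Rao-Blackwellization with Link-Tracing Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao-Blackwell estimators of population size for link-tracing samples are approximated in practice by resampling. Fix a finite number of waves, and rational selection and tracing probabilities in $(0,1)$. Assume that the closest vector problem for lattices is hard to approximate within a nearly linear factor. It is shown that every polynomial-time resampling procedure then fails on some populations: exact Rao-Blackwellization removes almost all of the variance of the Frank-Snijders estimator, and the procedure removes almost none. The failure concerns typical samples from these populations. Under the same assumption, a sharp threshold is found for the accuracy of algorithms that are also given the population graph. If instead tracing continues until it dies out, the estimator can be approximated in polynomial time for every sample, provided that links are reciprocated, tracing probabilities are known and symmetric, and the number of strata is fixed.

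## 1 Introduction

Units recruited by link-tracing can be brought into inference by averaging a preliminary estimator over reorderings of the sample (Thompson, 2006; Vincent and Thompson, 2017). Vincent (2017) does this for the population size estimator of Frank and Snijders (1994). The average is approximated with a Markov chain that starts at the observed ordering and is monitored with a convergence diagnostic. The question considered here is whether any efficient procedure can be relied on to deliver the improvement that the Rao-Blackwell theorem promises.

Existing hardness results do not settle this. Worst-case results for conditional probabilities (Dagum and Luby, 1993) may concern data that the design would almost never produce. Hardness of inference from a sufficient statistic (Montanari, 2015), or of posterior sampling on typical data (Gupta et al., 2024), concerns an analyst who lacks the full data or the latent variables. Here the analyst knows the true ordering, and so already holds an exact draw from the target distribution. The closest result is that of Bhatnagar, Bogdanov and Mossel (2011), who prove that diagnosing convergence is hard for Markov chains specified by arbitrary circuits.

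Four results are obtained: 1) for any fixed finite number of waves, an instance of the closest vector problem can be converted into a population on which Rao-Blackwellization removes almost all or almost none of the variance, according to the answer; 2) if that problem is hard, no polynomial-time resampling procedure secures a fixed fraction of the available improvement on all populations; 3) under the same assumption, the best accuracy guarantee for algorithms that know the population graph is that of simple shrinkage towards the mean; and 4) with symmetric tracing and a fixed number of strata, the obstruction disappears when tracing is continued to extinction. The last design extends the complete snowball design suggested in the discussion of Vincent (2017).

## 2 Sampling Design

The population $U$ has $N$ units and is divided into strata $U_1,\dots,U_K$. Links are reciprocated and form a simple graph $G$. Units of $U_k$ enter the initial sample $S_0$ independently with probability $\alpha_k$. Members of $S_0$ are called *seeds*. Define $n_{0k}=|S_0\cap U_k|$ and $n_0=|S_0|$.

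Independently, each link between $U_l$ and $U_k$ is *open* with probability $\beta_{l,k}=\beta_{k,l}$. Define the wave number $t_i$ to be the distance from $S_0$ to unit $i$ along open links. The $\ell$-wave sample is $S=\{i:t_i\le \ell\}$, and $n=|S|$. With *complete tracing* the sample is $S=\{i:t_i<\infty\}$. This description agrees with tracing links wave by wave, since no link is examined twice. The case $\ell=1$ is the design of Vincent (2017), with reciprocated links and symmetric tracing probabilities. Subscripts on $\alpha$ and $\beta$ are dropped when $K=1$.

The data $d_0$ consist of the sampled units, their strata, their numbers of links to each stratum, the links among them, and their wave numbers. The reduced data $d_R$ are obtained by replacing the wave numbers with $(n_{01},\dots,n_{0K})$. For a fixed population, conditioning on $d_R$ is the same as conditioning on $S$ and these counts.

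## 3 Estimation

### 3.1 Population Size Estimation

Define $r$ to be the number of ordered linked pairs in $S_0$, and $s$ to be the number of links from $S_0$ to $U\setminus S_0$. For one stratum the preliminary estimator is

$$\hat N=\frac{n_0(r+s)}{\max(r,1)}.$$

The proofs are unchanged if $\hat N$ is instead stabilized by adding constants to the counts.

A *reordering* is a set $V\subseteq S$ with $|V\cap U_k|=n_{0k}$ for all $k$. All such sets are equally likely to be the initial sample, so

$$\pi(V):=P(S_0=V\mid d_R)\ \propto\ P(\text{the final sample is }S\mid S_0=V).\tag{1}$$

The right side is determined by $V$, $d_R$ and the tracing probabilities. The Rao-Blackwell estimator is $\hat N_{RB}=E[\hat N\mid d_R]$. Define the available improvement to be

$$\mathcal I=E(\hat N-\hat N_{RB})^2=\operatorname{Var}(\hat N)-\operatorname{Var}(\hat N_{RB}).$$

### 3.2 Accuracy of an Approximation

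Consider a randomized algorithm that receives $d_0$ and the whole graph $G$, runs in time polynomial in $N$, and returns a number $\tilde N$. Polynomial-time algorithms that see only $d_0$ are a special case. The algorithm is called an *$(a,b)$-approximation* if, for every population,

$$E(\tilde N-\hat N_{RB})^2\le a^2\,\mathcal I+b^2\operatorname{Var}(\hat N_{RB}).\tag{2}$$

The expectation is over the design and the algorithm's randomization. Returning $\hat N$ itself gives $(a,b)=(1,0)$. Averaging $\hat N$ over $M$ independent draws from $\pi$ would give $(a,b)=(M^{-1/2},0)$.

## 4 Hardness Result

An instance of the closest vector problem consists of a nonsingular integer $\nu\times\nu$ matrix $B$, a point $p\in\mathbb Z^\nu$ and an integer $\rho\ge1$. Define $L$ to be its length in bits. The instance is *near* if the Euclidean distance from $p$ to the lattice $B\mathbb Z^\nu$ is at most $\rho$. It is *$C$-far* if this distance exceeds $C\nu\rho\log L$.

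**Assumption CVP:** For no constant $C$ is there a randomized polynomial-time algorithm that distinguishes near from $C$-far instances with success probability $2/3$ on each instance.

Hardness of approximation within polynomial factors is a standard assumption in lattice cryptography. Known polynomial-time algorithms achieve only nearly exponential factors; see Gao (2026) for a recent review.

In this section $K=1$, and a finite $\ell\ge1$ and rational $\alpha,\beta\in(0,1)$ are fixed. Constants may depend on these. For a random variable $X$, write $\|X\|=(EX^2)^{1/2}$. The first theorem does not need the assumption.

**Theorem 1:** There are a constant $C$ and a polynomial-time map from instances to pairs $(G,\sigma^2)$, with $N\ge L$ and $\sigma$ of exact order $N/\sqrt{\log N}$, such that the following hold uniformly as $L\to\infty$.

(a) $\|\hat N-N-\sigma Y\|=o(\sigma)$, where $Y$ has mean $0$, variance $1$ and bounded fourth moment.

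(b) If the instance is $C$-far, then $\|\hat N_{RB}-\hat N\|=o(\sigma)$.

(c) If the instance is near, then $\|\hat N_{RB}-N\|=o(\sigma)$.

The proof uses the idea of Goldreich and Goldwasser (2000) that noise conceals a shift by $p$ when $p$ is close to the lattice, and fails to conceal it when $p$ is far. Here the noise has to be supplied by the sampling design.

**Proof:** Claim 1 of the supplementary materials converts the instance into a zero-one matrix $A$ with $m$ columns, none of them zero, and a zero-one column $A_0$. Each row of $(A_0,A)$ has at most six ones. Set $w=\lceil C_1\log(2mL)\rceil$, with $C_1$ as in Claim 2. Since $m$ is polynomial in $L$, a constant $C$ can be chosen with $4w\le C\log L$. The two claims give:

- **(F)** For a $C$-far instance, $A_0+Az\ne Az'$ for all $z,z'\in\{0,\dots,w\}^m$.
- **(N)** For a near instance, the laws of $AZ$ and $A_0+AZ$ are within $O(w^{-1/2})$ in total variation, where $Z$ has independent $\mathrm{Bin}(w,\alpha)$ coordinates.

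*The population.* Define

$$\Delta=(1-\alpha)^\ell\beta^\ell(1-\beta)^{6w},\qquad R=\lceil 2L/\Delta^2\rceil .$$

A *module* is built as follows. It has one unit, the *hub*, for the column $A_0$, and a *block* of $w$ units for each column of $A$. The *members* of a row are the units belonging to columns in which that row has a one. For each row the module has $R$ *probes*. A probe is a path of $\ell$ new units, the first of which is linked to every member of the row.

Define $\Gamma$ to be the number of units plus the number of links in a module. Then $\Gamma\ge L$, and $\Gamma$ is polynomial in $L$. Set $D=\Gamma^4$ and $W=\lceil C_2\log D\rceil$, where $C_2$ is large enough that

$$(1-\alpha\beta)^W\le D^{-8},\qquad e^{-\alpha W/8}\le D^{-8}.$$

The population consists of $W$ disjoint modules and $D$ *followers*, with every follower linked to all $W$ hubs. Thus $N=D+O(W\Gamma)$, where $W\Gamma=O(D^{1/3})$.

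Define $H$ and $X$ to be the numbers of seeds among the hubs and the followers, respectively. Set

$$Y=\frac{\alpha W-H}{\sqrt{W\alpha(1-\alpha)}},\qquad \sigma^2=\frac{D^2(1-\alpha)}{4\alpha W}.$$

*Part (a).* Counting the hub-follower links separately gives

$$n_0=X+O(W\Gamma),\qquad r=2HX+O(W\Gamma),\qquad r+s=DH+WX+O(W\Gamma).$$

By Chernoff's bound, the event $\{H\ge\alpha W/2,\ |X-\alpha D|\le D^{2/3}\}$ fails with probability $O(D^{-8})$. Since $\hat N\le N^3$, its complement contributes $o(\sigma)$ to the norm in (a). On the event,

$$\hat N=\frac D2\Big(1+\frac{\alpha W}{H}\Big)+O(D^{2/3})=D+\sigma Y+O(DY^2/W)+O(D^{2/3}).$$

The standardized binomial variable $Y$ has bounded fourth moment, and each of $D/W$, $D^{2/3}$ and $N-D$ is $o(\sigma)$. This proves (a).

Define $\varphi(S,n_0)=E[Y\mid S,n_0]$, and set $\varphi=0$ at impossible arguments. Both $Y$ and $\varphi$ are bounded by $O(\sqrt W)$. Conditional expectation is a contraction, so (a) gives

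$$\|\hat N_{RB}-N-\sigma\varphi(S,n_0)\|=o(\sigma).\tag{3}$$

*What the sample reveals.* A unit of degree $d$ has wave number above one with probability at most $(1-\alpha\beta)^d$. Followers have degree $W$, hubs have degree at least $D$, and block units have degree at least $R\ge L$. Hence, with probability $1-O(D^{-1})$, all of these units have wave number zero or one.

Define $S^*$ to contain all followers, hubs and block units, together with the probe units that would be sampled if every non-seed hub and block unit had wave number one. Then

$$P(S\ne S^*)=O(D^{-1}).\tag{4}$$

The *reading* of a row is the number of seeds among its members. The vector of readings in a module is $xA_0+AZ$, where $x$ indicates that the hub is a seed and $Z$ lists the seed counts of the blocks. Define $Q$ to be the collection of readings from all modules.

Given the seeds among hubs and blocks, the intersections of $S^*$ with the probes are independent. By symmetry among the members of a row, the law of each intersection depends only on the reading of its row. Therefore

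$$(S^*,X)\text{ and }Y\text{ are conditionally independent given }Q.\tag{5}$$

*Part (b).* If a row has reading $j$, the last unit of one of its probes belongs to $S^*$ with probability

$$\psi(j)=\psi(0)+(1-\alpha)^\ell\beta^{\ell-1}\{1-(1-\beta)^j\}.$$

Here $\psi(0)$ is the probability that the unit is reached from a seed within the probe. If it is not so reached, it can be sampled only when the probe has no seed, all links of the probe are open, and a seed member of the row has an open link to the first unit. A non-seed member would reach it at wave $\ell+1$, which is too late.

The values $\psi(0),\dots,\psi(6w)$ are at least $\Delta$ apart. By Hoeffding's inequality, the proportion of last units in $S^*$ identifies a reading with error probability at most $2e^{-R\Delta^2/2}\le2e^{-L}$. With (4) and a union bound, $Q$ is recovered from $S$ with probability $1-O(D^{-1})$.

By (F), $Q$ determines which hubs are seeds. Some function of $S$, bounded by $O(\sqrt W)$, therefore equals $Y$ with probability $1-O(D^{-1})$. Hence $\|Y-\varphi(S,n_0)\|^2=O(W/D)$, and (b) follows from (a) and (3).

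*Part (c).* The triple $(Y,S^*,n_0-X)$ is independent of $X$, and $0\le n_0-X\le W\Gamma$. Shifting $X\sim\mathrm{Bin}(D,\alpha)$ by one changes its law by $O(D^{-1/2})$ in total variation. Together with (4), this shows that the laws of $(Y,S,n_0)$ and $(Y,S^*,X)$ are within $O(W/\Gamma)$.

Since $W^2/\Gamma\to0$, it follows that $\|\varphi(S^*,X)\|\le1+o(1)$. Using (5) and the Cauchy-Schwarz inequality,

$$\|\varphi(S,n_0)\|^2=E[Y\varphi(S,n_0)]=E[Y\varphi(S^*,X)]+o(1)\le\|E[Y\mid Q]\|+o(1).$$

Define $\delta$ to be the total variation distance in (N). For one module, Bayes' rule gives $E\,|E[x\mid Q]-\alpha|=2\alpha(1-\alpha)\delta$. The modules are independent, so

$$\|E[Y\mid Q]\|^2=\frac{\operatorname{Var}(E[x\mid Q])}{\alpha(1-\alpha)}\le2\delta=O(w^{-1/2}).$$

Since $w\to\infty$, (c) follows from (3). $\Box$

**Theorem 2:** Let $K=1$, let $\ell$ be finite, and let $\alpha,\beta\in(0,1)$ be rational. Let $a,b>0$. If $a+b>1$, an $(a,b)$-approximation exists. If $a+b<1$ and Assumption CVP holds, none exists.

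In particular, under the assumption, $1/4$ is the infimum of the constants $c$ for which an algorithm given $G$ can guarantee $E(\tilde N-\hat N_{RB})^2\le c\operatorname{Var}(\hat N)$ in polynomial time.

**Proof:** Suppose $a+b>1$. Choose a rational $\lambda\in[0,1]$ with $\lambda<a$ and $1-\lambda<b$. Define $\bar N$ to be the mean of $\hat N$ over $M$ fresh samples simulated from $G$, and set $\tilde N=\lambda\hat N+(1-\lambda)\bar N$. Then

$$\tilde N-\hat N_{RB}=\lambda(\hat N-\hat N_{RB})-(1-\lambda)(\hat N_{RB}-E\hat N)+(1-\lambda)(\bar N-E\hat N).$$

The three terms are orthogonal, so the mean squared error is

$$\lambda^2\mathcal I+(1-\lambda)^2\operatorname{Var}(\hat N_{RB})+(1-\lambda)^2\{\mathcal I+\operatorname{Var}(\hat N_{RB})\}/M.$$

This satisfies (2) for a large constant $M$.

Now suppose $a+b<1$ and that an $(a,b)$-approximation exists. Apply it to the populations of Theorem 1, where $\operatorname{Var}(\hat N)=(1+o(1))\sigma^2$. Far instances have $\mathcal I=o(\sigma^2)$, and near instances have $\operatorname{Var}(\hat N_{RB})=o(\sigma^2)$. Therefore

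$$\text{far: }\ \|\tilde N-\hat N\|\le(b+o(1))\sigma,\qquad\quad\text{near: }\ \|\tilde N-N\|\le(a+o(1))\sigma.\tag{6}$$

Define $\Theta=\min(|\tilde N-\hat N|/\sigma,\kappa)$ for a constant $\kappa$. For far instances $\|\Theta\|\le b+o(1)$. For near instances, the triangle inequality and Theorem 1(a) give

$$\|\Theta\|\ge\|\min(|Y|,\kappa)\|-a-o(1)\ge1-\|Y^2\|/\kappa-a-o(1).$$

For large $\kappa$ and $L$, the two bounds are separated by a positive constant. The variable $\Theta^2$ is bounded. It can be simulated in polynomial time by building $G$, drawing a sample and running the algorithm. A constant number of repetitions therefore distinguishes near from far instances with probability $2/3$. The finitely many short instances are answered from a table. This contradicts Assumption CVP. $\Box$

## 5 Markov Chain Monte Carlo

### 5.1 A Finite Number of Waves

Define a *resampling procedure* to be a polynomial-time algorithm that receives $d_0$ and produces a list of reorderings, each with conditional law $\pi$ given $d_R$. The length of the list is determined by $d_R$. The estimate $\tilde N$ is the average of $\hat N$ over the list. Any efficiently implemented chain with stationary distribution $\pi$, started at the observed ordering and run for a preset polynomial number of steps, is such a procedure.

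The chain of Vincent (2017) is an example. It exchanges only linked units, and so preserves the number of seeds in each connected component of the sample. It is therefore reducible when, for instance, the sample consists of two separate linked pairs and $n_0=3$. The next result shows that better proposals cannot remove the underlying difficulty.

**Corollary:** Fix $K=1$, a finite $\ell$, rational $\alpha,\beta\in(0,1)$ and $0<\varepsilon<1/2$. Suppose Assumption CVP holds.

(a) For every resampling procedure there are arbitrarily large populations with

$$\operatorname{Var}(\hat N_{RB})<\varepsilon\operatorname{Var}(\hat N)\qquad\text{and}\qquad\operatorname{Var}(\tilde N)>(1-\varepsilon)\operatorname{Var}(\hat N).$$

(b) No polynomial-time diagnostic, even one given $G$, distinguishes with probability $2/3$ the populations where $\operatorname{Var}(\hat N_{RB})/\operatorname{Var}(\hat N)$ is below $\varepsilon$ from those where it is above $1-\varepsilon$.

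**Proof:** A resampling procedure has $E\tilde N=E\hat N$, and by convexity $E(\tilde N-\hat N_{RB})^2\le\mathcal I$. For far instances this gives $\|\tilde N-\hat N\|=o(\sigma)$.

All sufficiently long near instances satisfy the first inequality in (a). If (a) were false, they would have $\operatorname{Var}(\tilde N)\le(1-\varepsilon)\operatorname{Var}(\hat N)$. Since $E\hat N=N+o(\sigma)$, Expression (6) would hold with $a=\sqrt{1-\varepsilon}$ and $b=0$. The test in the proof of Theorem 2 then contradicts the assumption. Part (b) is immediate from Theorem 1. $\Box$

### 5.2 Complete Tracing

The probes of Section 4 work because a seed is one wave ahead of a recruit. With complete tracing this advantage has no effect on $S$, and Expression (1) becomes a network reliability weight. Reliability can be approximated in polynomial time (Guo and Jerrum, 1st result of this kind, 2019; Anari et al., 2019). What remains is to impose the exact stratum counts.

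The following facts about Lorentzian polynomials are used. The first two are from Brändén and Huh (2020, Sections 2, 3.1 and 4.3, and Proposition 4.25). The third is Theorem 1.1 of Anari et al. (2019), combined with Theorem 2.30 of Brändén and Huh (2020).

- **(L1)** For a matroid on a set $\mathcal E$, the polynomial $\sum_F y^{|\mathcal E|-|F|}\prod_{e\in F}x_e$, summed over independent sets $F$, is Lorentzian.
- **(L2)** The Lorentzian property is preserved by differentiation, by linear substitutions with nonnegative coefficients, and by polarization. Polarization replaces $y^j$ with the average of all products of $j$ distinct variables from $y_1,\dots,y_{|\mathcal E|}$. The coefficients of a bivariate Lorentzian polynomial are log-concave with no internal zeros.
- **(L3)** Suppose a distribution $\mu$ on sets of size $d$ has a Lorentzian generating polynomial. Consider the chain that deletes a uniformly chosen element and then adds an element with probability proportional to $\mu$ of the resulting set. Started from $F_0$, it is within $\varepsilon$ of $\mu$ after $\lceil d\log\{1/(\varepsilon\mu(F_0))\}\rceil$ steps.

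**Theorem 3:** Fix $K$ and rational tracing probabilities $\beta_{l,k}=\beta_{k,l}\in(0,1]$. Suppose links are reciprocated and tracing is complete. For every possible $d_R$, a draw within total variation distance $\varepsilon$ of $\pi$ can be generated from $d_R$ alone, in time polynomial in $n$ and $\log(1/\varepsilon)$.

The average over $M$ independent draws thus recovers the fraction $1-1/M$ of the available improvement, up to an additive error that can be made exponentially small.

**Proof:** The initial sample $V$ gives the final sample $S$ exactly when all links leaving $S$ are closed and every open cluster within $S$ meets $V$. These events are independent, and the first does not involve $V$. Hence $\pi(V)$ is proportional to the probability of the second.

Add a root vertex to the sampled graph and join it to every unit. Define $\mathcal E$ to be the edge set of the enlarged graph. Call $F\subseteq\mathcal E$ *independent* if deleting it leaves the graph connected. These are the independent sets of the cographic matroid.

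Given $V$ and the states of the links, let $F$ consist of the closed links and the root edges of $S\setminus V$. Every open cluster meets $V$ exactly when $F$ is independent.

Give a link $e$ the weight $x_e=(1-\beta_e)/\beta_e$, where $\beta_e$ is its tracing probability. Give each root edge into stratum $k$ the weight $\lambda_k>0$. Define $\mu_\lambda(F)\propto\prod_{e\in F}x_e$ on independent sets, with normalizing constant $Z(\lambda)$.

Call $F$ *acceptable* if, for every $k$, it has exactly $m_k=|S\cap U_k|-n_{0k}$ root edges into stratum $k$. For any $\lambda$, conditionally on $F$ being acceptable, the corresponding $V$ has law $\pi$.

*Sampling from $\mu_\lambda$.* Consider pairs $(F,J)$ with $F$ independent, $J\subseteq\{1,\dots,|\mathcal E|\}$ and $|F|+|J|=|\mathcal E|$. Give such a pair the weight $\binom{|\mathcal E|}{|J|}^{-1}\prod_{e\in F}x_e$. The marginal law of $F$ is $\mu_\lambda$, and the generating polynomial is Lorentzian by (L1) and (L2).

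The state with $F=\emptyset$ has probability at least $\prod_e(1+x_e)^{-1}$. By (L3), $\mu_\lambda$ can be sampled in time polynomial in $n$, $\log(1/\varepsilon)$ and the bit length of $\lambda$.

*Existence of good weights.* Define $Z_k(\lambda_1,\dots,\lambda_k)$ to be the coefficient of $\prod_{l>k}\lambda_l^{m_l}$ in $Z$. Then $Z_K=Z$, and $Z_0>0$ because $d_R$ is possible.

Suppose $\lambda_1,\dots,\lambda_{k-1}$ have been chosen, and write $Z_k=\sum_{j=0}^nc_j\lambda_k^j$. Then $c_{m_k}=Z_{k-1}>0$. The sequence $(c_j)$ is log-concave. Indeed, its homogenization is obtained from (L1) by extracting the coefficients for later strata and substituting multiples of $y$ for the link variables and the earlier strata.

If $c_j>0$, take a set contributing to it and delete its links and its root edges into earlier strata. The result is still independent and contributes one. Hence $c_j\ge1$, and similarly $c_0,\dots,c_{j-1}\ge1$. Also,

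$$c_j\le2^n\max(1,\lambda_1,\dots,\lambda_{k-1})^n\prod_{\text{links }e}\beta_e^{-1}.\tag{7}$$

If $m_k\ge1$, set $\lambda_k=c_{m_k-1}/c_{m_k}$. If $m_k=0$, set $\lambda_k=c_0/c_1$, or $\lambda_k=1$ when $c_1=0$. By log-concavity the term of index $m_k$ is then a largest term of $Z_k$, so $Z_{k-1}\lambda_k^{m_k}\ge Z_k/(n+1)$. Multiplying these inequalities, as in the capacity arguments of Gurvits (2009), gives

$$\mu_\lambda(\text{acceptable})=\frac{Z_0\prod_k\lambda_k^{m_k}}{Z(\lambda)}\ge(n+1)^{-K}.$$

By (7) and induction on $k$, every $|\log\lambda_k|$ is bounded by a fixed polynomial in $n$.

*The procedure.* Round each $\lambda_k$ down to an integer power of $1+1/n$. This does not increase $Z$, and it reduces the numerator by a factor of at most $e$, since $\sum_km_k\le n$. Thus an explicit grid of polynomial size contains a point with acceptance probability at least $e^{-1}(n+1)^{-K}$.

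Repeatedly choose $\lambda$ uniformly from the grid and draw $F$ from $\mu_\lambda$. Return the $V$ given by the first acceptable $F$. With exact draws this has law $\pi$, and a polynomial multiple of $\log(2/\varepsilon)$ trials suffices with probability $1-\varepsilon/2$. Running each chain to accuracy $\varepsilon/2$ divided by the number of trials completes the proof. $\Box$

## 6 Discussion

Under Assumption CVP, the rule for stopping recruitment decides whether Rao-Blackwellization can be carried out efficiently on all populations. With a fixed finite number of waves, the improvement can be nearly total and yet out of reach. With complete symmetric tracing and a fixed number of strata, it is always within reach.

The hardness result concerns the computation of one particular estimator. It does not say that $N$ is hard to estimate by other means. The populations of Theorem 1 are artificial, have hubs linked to almost everyone, and are almost entirely sampled. There is no conflict with the gains reported by Vincent (2017) for the Colorado Springs population. What is ruled out is a guarantee, or a diagnostic, that is valid for all networks.

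The proof uses $\beta<1$ and unbounded degrees. Whether typical samples remain hard when $\beta=1$, or when degrees are bounded, is left open. The lattice problem used here lies in $\mathrm{NP}\cap\mathrm{coNP}$ (Aharonov and Regev, 2005), so the reduction is not expected to give NP-hardness.

The procedure of Theorem 3 has not been tuned for practice, and the degree of its polynomial running time grows with $K$. Extensions to a growing number of strata and to asymmetric tracing probabilities would be useful.

## 7 Supplementary Materials

With $\beta$ fixed, polynomially many probes can count only logarithmically many seeds. The lattice problem must therefore be encoded in equations with few terms and little noise per term. The first claim does this by binary expansion; related devices appear in De Loera and Onn (2006) and Micciancio and Peikert (2012). The second claim is a binomial counterpart of the Gaussian smoothing of Micciancio and Regev (2007).

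**Claim 1:** From an instance one can compute in polynomial time a zero-one matrix $A$ with $m$ columns, none of them zero, and a zero-one column $A_0$, such that each row of $(A_0,A)$ has at most six ones and the following hold.

(i) For any $w\ge1$, if the distance from $p$ to the lattice exceeds $4\nu w\rho$, then $Av=-A_0$ has no integer solution with $\|v\|_\infty\le w$.

(ii) If the instance is near, then $Av=-A_0$ has an integer solution $v=u+\sum_i\tau_ig_i$. Here $u$ is real with $\|u\|_1\le27$, the sum has at most $m$ terms, the $\tau_i$ are real, and the $g_i$ are nonzero integer vectors with $Ag_i=0$ and $\|g_i\|_1\le18$.

**Proof:** *A sparse system.* Compute the vector $\xi_0p+B\eta$ from integer inputs $\xi_0,\eta_1,\dots,\eta_\nu$ by a program of copies, negations, additions and subtractions. Multiplication by a constant is done by repeated doubling, so the program has polynomial length. By inserting copies, arrange that each operation involves distinct variables, that every variable is read at most twice, and that $\xi_0$ is read once.

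Writing one equation per operation gives a system $\sum_{j\ge0}\Phi_{ij}\xi_j=0$ with coefficients in $\{0,\pm1\}$. Each equation has at most three terms, and each variable occurs in at most three equations. The variable $\xi_0$ occurs in one equation, where its coefficient may be taken to be $+1$. In every solution, the $\nu$ output variables equal $\xi_0p+B\eta$.

If the instance is near, there is an integer solution $\xi^*$ with $\xi_0^*=1$ whose output has Euclidean norm at most $\rho$. Choose the integer $T'$ with $\sqrt\nu\rho\le2^{T'}<2\sqrt\nu\rho$. By Cramer's rule, one can compute a polynomially bounded $T>T'$ such that $\sum_j|\xi_j^*|\le2^T$ for any such solution. Set $T_j=T'$ for output variables and $T_j=T$ for the other $j\ge1$. Then

$$\sum_{j\ge1}2^{-T_j}|\xi_j^*|\le2.\tag{8}$$

*Digits and carries.* For $j\ge1$, introduce integer variables $z_{j,k}$ for $0\le k\le T_j$. For each equation $i$, introduce integer variables $c_{i,k}$ for $0\le k<T$. Symbols with indices outside these ranges are zero. For all $i$ and $0\le k\le T$, impose

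$$\mathbf 1_{\{k=0\}}\Phi_{i0}\xi_0+\sum_{j\ge1}\Phi_{ij}z_{j,k}+c_{i,k-1}-2c_{i,k}=0.\tag{9}$$

Multiplying by $2^k$ and summing over $k$ cancels the carries. Hence $\xi_j=\sum_k2^kz_{j,k}$ solves the sparse system.

If $\xi_0=1$ and all $|z_{j,k}|\le w$, each output is smaller than $w2^{T'+1}$ in absolute value. Then $\|p+B\eta\|_2<4\nu w\rho$. This proves the analogue of (i) for (9).

For a near instance, define $v$ by $z_{j,0}=\xi_j^*$, with all other digits and all carries zero. It solves (9) with $\xi_0=1$. For $j\ge1$ and $0\le k<T_j$, define $g_{j,k}$ by

$$z_{j,k}=2,\qquad z_{j,k+1}=-1,\qquad c_{i,k}=\Phi_{ij}\ \text{ for all }i,$$

with all other entries zero. It solves (9) with $\xi_0=0$, and $\|g_{j,k}\|_1\le6$.

Set $u=v-\sum_{j,k}2^{-k-1}\xi_j^*g_{j,k}$. The digit entries telescope, leaving only the entry $2^{-T_j}\xi_j^*$ at $z_{j,T_j}$. Since $\xi^*$ solves the sparse system, the entry of $u$ at $c_{i,k}$ is

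$$-2^{-k-1}\sum_{j\ge1:\,T_j>k}\Phi_{ij}\xi_j^*=2^{-k-1}\Big(\Phi_{i0}+\sum_{j\ge1:\,T_j\le k}\Phi_{ij}\xi_j^*\Big).$$

Summing absolute values and using (8) gives

$$\|u\|_1\le1+(1+3)\sum_{j\ge1}2^{-T_j}|\xi_j^*|\le9.$$

*Zero-one coefficients.* For each digit or carry variable $\zeta$, add variables $\zeta',\zeta''$ and the equations $\zeta+\zeta'=0$ and $\zeta+\zeta''=0$. In (9), replace $-\zeta$ by $\zeta'$ and $-2\zeta$ by $\zeta'+\zeta''$. Define $(A_0,A)$ to be the resulting matrix, where $A_0$ is the column of $\xi_0$.

Each row has at most six ones, and no column of $A$ is zero. Solutions of the two systems correspond through $\zeta\mapsto(\zeta,-\zeta,-\zeta)$. This map preserves the maximum norm and triples the $\ell_1$ norm, which gives (i) and (ii). $\Box$

**Claim 2:** Suppose (ii) of Claim 1 holds, and $Z$ has $m$ independent $\mathrm{Bin}(w,\alpha)$ coordinates. There is a constant $C_1$, depending only on $\alpha$, such that if $w\ge C_1\log(2m)$, then the laws of $AZ$ and $A_0+AZ$ are within $O(w^{-1/2})$ in total variation.

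**Proof:** Since $A_0=-Av$, it is enough to compare $AZ$ with $A(Z+v)$.

*Reduction to fair coins.* A Bernoulli($\alpha$) variable can be generated as a fair coin with probability $2\min(\alpha,1-\alpha)$, and as a constant otherwise. Set $h=\lfloor w\min(\alpha,1-\alpha)\rfloor$. Except with probability at most $me^{-h/4}$, every coordinate of $Z$ contains at least $h$ fair coins. Condition on everything except the values of the first $h$ fair coins in each coordinate.

It then suffices to prove a bound $O(h^{-1/2})$ for independent $\mathrm{Bin}(h,1/2)$ coordinates, where $h$ is at least a large constant times $\log(2m)$.

*Real shifts of the binomial law.* For real $x$ define

$$f(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^h(\theta/2)\,e^{\mathrm i\theta(h/2-x)}\,d\theta=\frac{2^{-h}\,h!\,\sin\pi x}{\pi x(1-x)\cdots(h-x)}.$$

The second form follows by expanding $\{(1+e^{\mathrm i\theta})/2\}^h$, integrating, and combining partial fractions. At the integers, $f$ is the binomial probability function.

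The function $f$ is positive on $(-1,h+1)$ and symmetric about $h/2$. For $x\le-1$ it satisfies $|f(x)|\le2^{-h}/\{\pi|x|(|x|+1)\}$.

For real $\omega$ define the signed measure $\mu_\omega(k)=f(k-\omega)$ on $\mathbb Z$. By the last bound, its absolute mass outside $(\omega-1,\omega+h+1)$ is at most $2^{-h}$. Fourier inversion gives

$$\sum_k\mu_\omega(k)e^{\mathrm ik\theta}=\cos^h(\theta/2)\,e^{\mathrm i\theta(\omega+h/2)},\qquad|\theta|\le\pi.\tag{10}$$

Hence $\mu_\omega$ has total mass one, and $\|\mu_\omega\|_1\le1+2^{1-h}$.

For $\omega\in\mathbb R^m$ define $P_\omega=\bigotimes_j\mu_{\omega_j}$. Since $m\le2^{h-1}$, any product of at most $m$ such factors has norm at most $e$. The measures $P_0$ and $P_v$ are the laws of $Z$ and $Z+v$. Write $AP_\omega$ for the image of $P_\omega$ under $A$.

*Short shifts.* Write $\dot\mu_\omega$ for the derivative in the scalar $\omega$. Parseval's identity, integration by parts, and the bound $\cos(\theta/2)\le e^{-\theta^2/8}$ give

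$$\sum_k\dot\mu_\omega(k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\theta^2\cos^{2h}(\theta/2)\,d\theta=O(h^{-3/2}),$$

$$\sum_k(k-\omega-h/2)^2\,\dot\mu_\omega(k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big[\frac{d}{d\theta}\{\theta\cos^h(\theta/2)\}\Big]^2d\theta=O(h^{-1/2}).$$

Also $\sum_k\{h+(k-\omega-h/2)^2\}^{-1}=O(h^{-1/2})$. By the Cauchy-Schwarz inequality, $\|\dot\mu_\omega\|_1=O(h^{-1/2})$ uniformly in $\omega$. Changing one coordinate at a time therefore gives

$$\|P_u-P_0\|_1=O(\|u\|_1h^{-1/2})=O(h^{-1/2}).\tag{11}$$

*Shifts along short kernel vectors.* Let $g$ be one of the $g_i$, with support $\Omega$. Let $\omega\in\mathbb R^m$ and $\tau\in\mathbb R$ be arbitrary. Define $\chi$ to be the image of

$$\bigotimes_{j\in\Omega}\mu_{\omega_j+\tau g_j}-\bigotimes_{j\in\Omega}\mu_{\omega_j}$$

in the group $\mathbb Z^\Omega/\mathbb Zg$, where $g_j$ now denotes the $j$th coordinate of $g$. Since $Ag=0$, the map $A$ depends on the coordinates in $\Omega$ only through this quotient. Thus $\|AP_{\omega+\tau g}-AP_\omega\|_1\le e\|\chi\|_1$.

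The characters of the quotient are indexed by $\theta\in(-\pi,\pi]^\Omega$ with $\theta\cdot g\in2\pi\mathbb Z$. By (10),

$$|\hat\chi(\theta)|=|e^{\mathrm i\tau\theta\cdot g}-1|\prod_{j\in\Omega}\cos^h(\theta_j/2).$$

This vanishes if $\theta\cdot g=0$. Otherwise $|\theta\cdot g|\ge2\pi$, so some $|\theta_j|\ge2\pi/18$, and $|\hat\chi(\theta)|\le2\cos^h(\pi/18)$. By Fourier inversion, the same bound holds for the absolute mass of $\chi$ at each point.

Each of the two product measures has absolute mass $O(2^{-h})$ outside a box of at most $(h+2)^{18}$ points. Consequently, for an absolute constant $c>0$,

$$\|AP_{\omega+\tau g}-AP_\omega\|_1\le4e(h+2)^{18}\cos^h(\pi/18)+O(2^{-h})=O(e^{-ch}).\tag{12}$$

Finally, pass from $0$ to $v=u+\sum_i\tau_ig_i$ with one application of (11) and at most $m$ applications of (12). This gives

$$\|AP_v-AP_0\|_1=O(h^{-1/2})+O(me^{-ch}),$$

which is $O(h^{-1/2})$ when $C_1$ is large enough. $\Box$
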